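# On the Privacy Limits of Gradient Descent with Bounded Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent with noise drawn uniformly from the unit ball is known to be $(0,\delta)$-private with $\delta$ of order $T/N$, for $T$ steps on $N$ records. We determine how far a different noise of the same radius can improve this rate. If $m$ is the ratio of the radius to the gradient sensitivity, rounded up, then the optimal $\delta$ in any fixed dimension is of order $\min\{1,T^{\alpha_m}/N\}$, where $\alpha_m=1,\frac23,\frac47,\frac8{15},\dots$ for $m=1,2,3,4,\dots$. Independent isotropic noise attains this rate. The lower bound also covers noise that is correlated over time or adapted to the observed gradients. We further find the smallest radius that achieves a given $\delta$, up to universal constants, and the optimal exponents for $(\epsilon,\delta)$ privacy.

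## I. Introduction

Noise added to a gradient can help an optimizer leave saddle points [3], and it can protect the training records [4]. Tholeti and Kalyani [1] connected these two uses. They analysed perturbed gradient descent (PrGD), which samples one of $N$ records at each step and adds noise uniform on the unit ball of $\mathbb R^d$. If the gradients of any two records differ by at most $\Delta<2$, they show that $T$ steps are $(0,\delta)$-private with
$$\delta=\frac TN\, I_{(\Delta/2)^2}\Big(\frac12,\frac{d+1}2\Big), \tag{1}$$
where $I$ is the regularized incomplete beta function. They suggest rescaling the ball to reach a prescribed $\delta$. For fixed $d$ and $\Delta$, the bound (1) allows about $N$ steps. Unbounded Gaussian noise gives $\delta=O(\sqrt T/N)$ and allows about $N^2$. We ask how much of this gap can be closed without leaving the ball.

Optimal noise for a single release is studied in [5], [6]. Dagan and Kur [7] give asymptotically optimal bounded noise for many queries without subsampling, where the radius grows like $\sqrt T$. Feldman, McMillan and Talwar [9] give upper bounds for count noise under subsampling and composition. Two other works are closest to ours. Sommer et al. [8] optimize truncated noise numerically, including for subsampled gradient descent. They account separately for outputs that leave the support, as we do. Bun et al. [10] introduce sinh-normal noise, which has doubly exponential tails and whose privacy is amplified by subsampling. Their noise already suggests that a radius of order $\log\log T$ should suffice. To our knowledge, neither a matching lower bound nor the optimal rate at a fixed radius was known.

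In this work we show that the optimal rate is a step function of $\Delta$. For noise in the unit ball, fixed $d$ and a small constant target $\delta$, Theorem 1 gives the following orders.

| Sensitivity | Optimal $\delta$ | Number of private steps |
|---|---|---|
| $\Delta\ge1$ | $T/N$ | $N$ |
| $1/2\le\Delta<1$ | $T^{2/3}/N$ | $N^{3/2}$ |
| $1/3\le\Delta<1/2$ | $T^{4/7}/N$ | $N^{7/4}$ |
| $1/m\le\Delta<1/(m-1)$ | $T^{2^{m-1}/(2^m-1)}/N$ | $N^{2-2^{1-m}}$ |

Thus the rate in (1) is optimal exactly when $\Delta\ge1$, and no fixed radius attains the Gaussian rate. Theorem 2 solves the rescaling problem of [1] up to universal constants. In particular, the Gaussian rate requires radius $\Theta(\Delta(\sqrt d+\log\log T))$, whereas the uniform ball needs $\Theta(\Delta\sqrt{dT})$. Theorem 3 treats constant $\epsilon$ and polynomially small $\delta$.

Our lower bounds correlate the output with hidden random signs, an idea familiar from tracing attacks [11]. The recursion that produces the exponents also occurs in batched bandits [12]. We first give the definitions and the setting, and then the algorithm and its guarantees.

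## II. Definitions and background

**Definition 1 (Privacy [2]).** Databases $S,S'$ of size $N$ are *neighbours* if one is obtained from the other by replacing one record. A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-private* if
$$\Pr(\mathcal M(S)\in E)\le e^\epsilon\Pr(\mathcal M(S')\in E)+\delta$$
for all neighbours and all events $E$.

For $\epsilon=0$ this bounds the total variation distance, written $\mathrm{TV}$. Norms are Euclidean, $x^{(1)}$ is the first coordinate of $x$, and $e_1$ is the first basis vector.

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the bound $\mathrm{KL}\le\chi^2$, and the elementary inequality
$$1-(1-x)^n\ge\tfrac12\min\{1,nx\}\qquad(0\le x\le1,\ n=0,1,2,\dots). \tag{2}$$
We also use the spherical cap bound [13, Lemma 2.2]: a uniform unit vector $u\in\mathbb R^d$ satisfies
$$\Pr(u^{(1)}\ge t)\le e^{-dt^2/2}\qquad(t\ge0). \tag{3}$$

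## III. Problem setting

The database consists of records $z_1,\dots,z_N$, with $N\ge2$. We put $q=1/N$. As in [1], the loss may be non-convex and satisfies
$$\|\nabla\ell(w;z)-\nabla\ell(w;z')\|\le\Delta\quad\text{for all }w,z,z'. \tag{4}$$
From a fixed point $w_1$, PrGD runs
$$w_{t+1}=w_t-\eta(g_t+n_t),\qquad g_t=\nabla\ell(w_t;z_{i_t}),\qquad t=1,\dots,T,$$
with independent uniform indices $i_t$. The adversary sees all iterates.

**Definition 2 (Noise rule).** A *noise rule of radius $R$* is a randomized procedure, with memory, that receives $g_t$ at step $t$ and returns $n_t$ with $\|n_t\|\le R$. It may depend on $d,\Delta,N,T,\eta,w_1$. It has no other access to the loss, the records or the indices. The rule is $(\epsilon,\delta)$-private if PrGD with this rule is $(\epsilon,\delta)$-private for every loss satisfying (4).

This includes every data-independent joint law for $n_1,\dots,n_T$ supported in the ball. Let $\delta^*(R)$ be the infimum of the $\delta$ for which a $(0,\delta)$-private rule of radius $R$ exists. Throughout,
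$$m=\lceil R/\Delta\rceil,\qquad \alpha_m=\frac{2^{m-1}}{2^m-1}.$$

## IV. Algorithm and guarantees

We divide the ball into a core and shells of width $\Delta$, and damp a base density doubly exponentially across the shells.

> **Algorithm 1: PrGD with shell noise**
>
> **Input:** a positive density $\varphi$ on $\mathbb R^d$, a core radius $r>0$, an integer $k\ge0$, and $A\ge1$.
>
> 1. Let shell $0$ be $\{\|x\|\le r\}$. For $1\le j\le k$, let shell $j$ be $\{r+(j-1)\Delta<\|x\|\le r+j\Delta\}$.
> 2. Put $\omega=A^{1-2^j}$ on shell $j$, and $\omega=0$ outside the shells.
> 3. Run PrGD with independent noise of density $p\propto\varphi\,\omega$.

The noise has radius $r+k\Delta$.

### A. Privacy guarantees

**Theorem 1.** *Let $r=R-(m-1)\Delta\in(0,\Delta]$. For all $d,T\ge1$ and $N\ge2$,*
$$\min\Big\{\frac1{12},\ \frac{T^{\alpha_m}}{10^5m^3N}\Big\}\ \le\ \delta^*(R)\ \le\ 6e^{d\Delta^2/r^2}\,\frac{T^{\alpha_m}}N .$$
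*Algorithm 1 achieves the upper bound. The lower bound holds even if privacy is required only for bounded smooth losses with Lipschitz Hessian and no saddle points.*

*Proof.* Steps 1 and 2 prove the upper bound. Step 3 reduces a general rule to a random array. Steps 4 and 5 show that such an array cannot thin out too quickly towards the edge of its range.

**Step 1: Privacy of independent noise.** For a density $p$ and $\|v\|\le\Delta$, put
$$L_v(x)=\frac{p(x-v)}{p(x)}\ \text{ on }\{p>0\},\qquad s_v=1-\mathbb E_pL_v .$$
Thus $s_v$ is the probability that the shifted noise leaves $\{p>0\}$.

**Lemma 1.** *If $s_v\le s$ and $\operatorname{Var}_pL_v\le\chi$ for all $\|v\|\le\Delta$, then independent noise of density $p$ is $(0,\delta)$-private with $\delta=(2Ts+\sqrt{2T\chi})/N$.*

*Proof.* Let the databases differ in record $N$. Generate $i_t$ by drawing $J_t$ uniformly from $\{1,\dots,N-1\}$ and replacing it by $N$ with probability $q$. Release the $J_t$ as well. Given the released past and $J_t$, the next iterate is determined by
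$$x_t=g_t+n_t-\nabla\ell(w_t;z_{J_t}).$$
This vector has density $(1-q)p(x)+qp(x-v)$, where $v=\nabla\ell(w_t;z_N)-\nabla\ell(w_t;z_{J_t})$.

Let $P$ be the law of the run. Let $\widetilde P$ be the law when $x_t$ is redrawn from $p$ whenever $p(x_t)=0$. Let $Q$ be the law when every $x_t$ is drawn from $p$. The law $Q$ is the same for both databases, and
$$\mathrm{TV}(P,\widetilde P)\le qTs,\qquad \frac{d\widetilde P}{dQ}=\prod_{t=1}^T(1+U_t),\qquad U_t=q\,(L_v(x_t)+s_v-1). \tag{5}$$
Under $Q$, each $U_t$ has conditional mean zero and conditional variance at most $q^2\chi$. The chain rule gives $\mathrm{KL}(\widetilde P\|Q)\le Tq^2\chi$. Hence $\mathrm{TV}(P,Q)\le qTs+q\sqrt{T\chi/2}$. Adding the bounds for the two databases proves the lemma. ∎

**Step 2: Effect of the shells.**

**Lemma 2.** *Suppose that $\varphi$ gives the core mass at least $\zeta$, and that $\int\varphi(x-v)^2/\varphi(x)\,dx\le V$ for all $\|v\|\le\Delta$. Then the density of Algorithm 1 satisfies*
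$$s_v\le A^{1-2^k}/\zeta,\qquad \mathbb E_pL_v^2\le AV/\zeta .$$

*Proof.* The normalizing constant $\int\varphi\omega$ is at least $\zeta$. Only points of shell $k$ can be shifted out of the ball, which gives the first bound. If $x$ is in shell $j\ge1$, then $x-v$ is not in a shell of index below $j-1$. Therefore
$$\omega(x-v)^2/\omega(x)\le A^{2-2^j}/A^{1-2^j}=A.$$
In the core this ratio is at most $1$. Integrating gives the second bound. ∎

Take $\varphi=\mathcal N(0,\frac{r^2}{2d}I)$. Then $V=e^{2d\Delta^2/r^2}$, and Markov's inequality allows $\zeta=1/2$. Take $k=m-1$ and $A=T^{1/(2^m-1)}$, so that
$$TA^{1-2^k}=\sqrt{TA}=T^{\alpha_m}.$$
Lemmas 1 and 2 give $\delta\le(4+2\sqrt V)T^{\alpha_m}/N$, which proves the upper bound.

**Step 3: Removing the dependence on the gradients.** Let $X=(X_1,\dots,X_T)$ be a random array with $\|X_t\|\le R$. Let $\xi_1,\dots,\xi_T$ be independent Bernoulli$(q)$ variables, independent of $X$. Call $X$ *$(\epsilon,\delta)$-hiding* if, for all vectors $v_t$ with $\|v_t\|\le\Delta$, the array $Y_t=X_t+\xi_tv_t$ satisfies
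$$\Pr(Y\in E)\le e^\epsilon\Pr(X\in E)+\delta\quad\text{for all events }E. \tag{6}$$
By averaging, (6) extends to random $v$ independent of $(X,\xi)$, and to $[0,1]$-valued tests that may depend on $v$.

**Lemma 3.** *If an $(\epsilon,\delta)$-private rule of radius $R$ exists, then an $(\epsilon,\delta')$-hiding array exists for every $\delta'>\delta$.*

*Proof.* Fix a large $\Gamma$ and put
$$\rho=\eta T(\Gamma+\Delta+R),\qquad G=10\rho/\eta,\qquad c_t=w_1+10\rho(t-1)e_1 .$$
Given vectors $b=(b_1,\dots,b_T)$, construct a function $H_b$ as follows. Clip $\langle b_t,w-c_t\rangle$ to the interval with endpoints $\pm\|b_t\|(4\rho-\|w-c_t\|)_+$. Sum over $t$, and convolve with a smooth probability density supported in the ball of radius $\rho$. The summands have disjoint supports, so $\|\nabla H_b\|\le\max_t\|b_t\|$ everywhere. Moreover, $\nabla H_b=b_t$ within distance $\rho$ of $c_t$.

Let $F$ be a bounded smooth function with bounded derivatives and $F'>0$, such that $F'(w^{(1)})=1$ within distance $5\rho$ of every $c_t$. Draw offsets $o_t$ independently and uniformly from the ball of radius $\Gamma$. For $z\in\{0,1\}$, define
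$$\ell(w;z)=-GF(w^{(1)})+H_o(w)+zH_v(w).$$
This loss satisfies (4), and it is bounded with bounded derivatives. Its derivative along $e_1$ is negative everywhere, since $G>\Gamma+\Delta$. So no empirical loss built from it has a saddle point.

Compare the all-zero database with a neighbour containing one $1$. For the neighbour, let $\xi_t$ indicate that the $1$ is sampled. By induction on $t$, both runs satisfy $\|w_t-c_t\|<\rho$, and their gradients are respectively
$$-Ge_1+o_t\qquad\text{and}\qquad -Ge_1+o_t+\xi_tv_t .$$
An adversary who knows $o$ therefore recovers $(n_t)_t$ in the first run and $(n_t+\xi_tv_t)_t$ in the second.

Let $X$ be the noise in the first run. Its law does not depend on $v$. Given $\xi$, the laws of the two gradient sequences are at total variation distance $o(1)$ as $\Gamma\to\infty$, uniformly in $\xi$ and $v$. The rule sees only these sequences. So the law of $(\xi,n)$ in the second run is within $o(1)$ of the law of the independent pair $(\xi,X)$. Averaging the privacy inequality over $o$ gives (6) with $\delta+o(1)$. ∎

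**Step 4: Two tests.** The first test detects small privacy losses.

**Lemma 4.** *Let $X$ be $(0,\delta)$-hiding, and let the random shifts $v_t$ be independent of $(X,\xi)$. Suppose that $f(x+v_t,v_t)\ge f(x,v_t)$ for all $x$. Put $Z=\sum_tf(X_t,v_t)$, and let $W$ count the $t$ with $f(X_t+v_t,v_t)\ge f(X_t,v_t)+1$. Then, for $h\ge1$ and $\nu>0$,*
$$\delta\ge\frac16\Pr(|Z|\le h,\ W\ge\nu)\,\min\Big\{1,\frac{\nu}{Nh}\Big\}.$$

*Proof.* We have $Z':=\sum_tf(Y_t,v_t)\ge Z+B$, where $B$ is Binomial$(W,q)$ given $(X,v)$. Let $\psi$ be $0$ below $-h$, be $1$ above $2h$, and be linear in between. By (6), $\delta\ge\mathbb E[\psi(Z')-\psi(Z)]$. This difference is never negative. When $|Z|\le h$, it is at least
$$\tfrac13\min\{1,B/h\}\ge\tfrac13\big(1-(1-1/h)^B\big).$$
The right side has conditional mean $\frac13(1-(1-q/h)^W)$. Now apply (2). ∎

Next, count the noise vectors in layers of width $\Delta$, starting from the edge:
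$$K_i=\#\{t:X_t^{(1)}>R-i\Delta\},\qquad D_i=K_i-K_{i-1}.$$
Note that $K_0=0$. With independent uniform signs $\sigma_t$, put
$$v_t=\sigma_t\Delta e_1,\qquad f_i(x,v_t)=\sigma_t\mathbf 1\{x^{(1)}>R-(i-1)\Delta\}. \tag{7}$$
A shift raises $f_i$ by exactly one if it crosses the threshold, in either direction. Otherwise it leaves $f_i$ unchanged. Given $X$, the statistic $Z_i=\sum_tf_i(X_t,v_t)$ is a sum of $K_{i-1}$ signs. Each of the $D_i$ indices in layer $i$ crosses the threshold if $\sigma_t=\xi_t=1$.

The second test detects large privacy losses.

**Lemma 5.** *If $X$ is $(\epsilon,\delta)$-hiding and $\lambda\ge1$, then*
$$\Pr\Big(D_i\ge32\lambda N\sqrt{1+K_{i-1}}\text{ for some }1\le i\le m\Big)\le2\Big(\frac{me^\epsilon}\lambda+\delta\Big).$$

*Proof.* Use (7), and let primes denote quantities computed from $Y$. The test fires if $Z_i'>\sqrt{\lambda K'_{i-1}}$ for some $i\le m$. Applied to $X$ in place of $Y$, it fires with probability at most $m/\lambda$, by Chebyshev's inequality.

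Now fix $X$ and $i$ with $D_i\ge32\lambda Nh$, where $h=\sqrt{1+K_{i-1}}$. The number of crossings $B=Z_i'-Z_i$ dominates a binomial variable of mean at least $16\lambda h$. By Chebyshev's inequality, each of the events $B<8\lambda h$ and $|Z_i|>2h$ has probability at most $1/4$. If neither occurs, then
$$Z_i'\ge\tfrac34B,\qquad \lambda K'_{i-1}\le\lambda(h^2+B)\le\tfrac1{64}B^2+\tfrac18B^2,$$
and the test fires. So for every such $X$ it fires on $Y$ with probability at least $1/2$. The lemma follows from (6). ∎

The array $-X$ is also hiding. Write $K_i^-$ for its counts, and put $K^\circ=\#\{t:X_t^{(1)}=0\}$. Since $m\Delta\ge R$,
$$T\le K_m+K_m^-+K^\circ. \tag{8}$$
To control $K^\circ$, choose $b\in(0,\Delta]$ that is not an atom of any $X_t^{(1)}$. Apply (6) with $v_t=be_1$ to the event that some first coordinate equals $b$. By (2), whatever the value of $\epsilon$,
$$\tfrac12\,\mathbb E\min\{1,K^\circ/N\}\le\delta. \tag{9}$$

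**Step 5: Combining the layers.** By Lemma 3 it suffices to bound $\delta$ for a $(0,\delta)$-hiding array. One of the three counts in (8) is at least $T/3$ with probability at least $1/3$. If it is $K^\circ$, then (9) gives $\delta\ge\frac16\min\{1,T/(3N)\}$, which suffices. By symmetry, we may now assume that it is $K_m$.

Put $M=T^{\alpha_m}$, $\theta_0=1$ and $\theta_i=M\sqrt{\theta_{i-1}}$. Then $\theta_i=M^{2-2^{1-i}}$ is nondecreasing, and $\theta_m=T$. If $K_m\ge T/3$, there is a smallest $i\le m$ with $D_i\ge\theta_i/(3m)$, and for this $i$ we have $K_{i-1}\le\theta_{i-1}$. Hence the union of the events
$$E_i=\{K_{i-1}\le\theta_{i-1},\ D_i\ge\theta_i/(3m)\},\qquad 1\le i\le m,$$
has probability at least $1/3$.

- *Suppose $M\ge1920m^2N$.* On $E_i$ we have $D_i\ge\frac M{5m}\sqrt{1+K_{i-1}}\ge384mN\sqrt{1+K_{i-1}}$. Lemma 5 with $\lambda=12m$ gives $\frac13\le\frac16+2\delta$. Thus $\delta\ge\frac1{12}$.

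- *Suppose $M<1920m^2N$.* Choose $i$ with $\Pr(E_i)\ge1/(3m)$. Apply Lemma 4 to (7), with $h=2\sqrt{\theta_{i-1}}$ and $\nu=\theta_i/(6m)$. Given $X\in E_i$, we have $|Z_i|\le h$ with probability at least $3/4$. Independently, at least half of the signs in layer $i$ are positive with probability at least $1/2$. Therefore
$$\delta\ge\frac1{48m}\min\Big\{1,\frac M{12mN}\Big\}\ge\frac{M}{92160\,m^3N}.$$

This proves Theorem 1. ∎

**Note.** The improvement requires changing the noise. Consider independent noise with a fixed law of bounded support, and linear losses with gradients $0$ and $\Delta e_1$. When one record has gradient $\Delta e_1$, each noisy gradient leaves the support with probability $s/N$, for some fixed $s>0$. So $\delta\ge1-(1-s/N)^T$. For the uniform ball, $s$ is the beta function in (1). Thus (1) is tight to first order for that noise, and $A$ has to grow with $T$ in Algorithm 1.

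#### 1) Impact of $d$ and $\delta$ on the radius

We now let all parameters vary. No noise is needed when $\delta\ge\min\{1,T/N\}$, because the differing record is sampled with at most that probability. The next theorem covers all $\delta$ a constant factor below this level.

**Theorem 2.** *Let $0<\delta<10^{-5}\min\{1,T/N\}$ and $\kappa=\delta N/\sqrt T$. Up to universal constant factors, the infimum of the radii of $(0,\delta)$-private rules is*
$$\Delta\left[\sqrt{\frac d{\ln(1+\kappa^2)}}+\ln\Big(2+\frac{\ln T}{\ln(2+\kappa)}\Big)\right].$$
*Algorithm 1 achieves this order.*

*Proof.* All implied constants in this proof are universal. By Lemma 1, a construction is private if $2\sqrt T\,s+\sqrt{2\chi}\le\kappa$.

**Construction for $\kappa\ge8$.** Let $\varphi$ be the centred Gaussian with variance $\Delta^2/\ln(\kappa/4)$ per coordinate. Take
$$r=\Delta\sqrt{2d/\ln(\kappa/4)},\qquad A=V=\kappa/4,\qquad\zeta=1/2.$$
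Let $k\ge0$ be least with $A^{2^k}\ge2\sqrt T$. By Lemma 2, both $2\sqrt T s$ and $\sqrt{2\chi}$ are at most $\kappa/2$. The radius $r+k\Delta$ is at most a constant times the stated expression.

**Construction for $\kappa<8$.** Put $\tau=(\kappa/16)^2<1/4$. Let $f_0$ be the density on $[-b,b]^d$ proportional to $\prod_i(1-x_i^2/b^2)^4$. Let $\varphi$ be its convolution with $\mathcal N(0,\Delta^2I)$. We claim that $V=1+O(\Delta^2/b^2)$.

Write $\varphi_t=\varphi(\cdot-tv)$, so that $\varphi_1-\varphi=-\int_0^1\partial_v\varphi_t\,dt$. Two applications of Cauchy–Schwarz give
$$\int\frac{\varphi_1^2}{\varphi}-1\le\sup_{0\le t\le1}\int\frac{(\partial_v\varphi_t)^2}{\varphi}\le\Big(\int\frac{(\partial_v\varphi)^4}{\varphi^3}\Big)^{1/2}\sup_{0\le t\le1}\Big(\int\frac{\varphi_t^3}{\varphi^2}\Big)^{1/2}.$$
By Jensen's inequality, neither of the last two integrals increases under convolution. The second is thus at most its Gaussian value, which is at most $e^3$. The first is at most $\mathbb E_{f_0}(\partial_v\ln f_0)^4$. Here $\partial_v\ln f_0=b^{-1}\sum_iv_iS_i$, where the $S_i$ are independent centred copies of a fixed variable with finite fourth moment. So the first integral is $O(\Delta^4/b^4)$, and the claim follows.

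Choose $b=O(\Delta/\sqrt\tau)$ so that $V=1+\tau$ is allowed. With $r=b\sqrt d+\Delta\sqrt{d/\tau}$, Markov's inequality allows $\zeta=1-\tau$. Take $A=1+\tau$, and let $k$ be least with $A^{2^k-1}\ge2\sqrt T/\tau$. Lemma 2 gives $s\le\tau/\sqrt T$ and
$$\operatorname{Var}_pL_v\le\frac{(1+\tau)^2}{1-\tau}-(1-\tau)^2\le8\tau .$$
Hence $2\sqrt Ts+\sqrt{2\chi}\le5\sqrt\tau\le\kappa$. Finally, $r=O(\Delta\sqrt d/\kappa)$ and $k=O(1/\kappa+\ln(2+\ln T))$, as required.

**Necessity of the second term.** Suppose a $(0,\delta)$-private rule of radius $R$ exists. Theorem 1 and the hypothesis on $\delta$ exclude $m=1$, so $R\ge m\Delta/2$. Since $\alpha_m-\frac12\ge2^{-m-1}$, Theorem 1 also gives
$$\ln T\le2^{m+1}\ln(10^5m^3\kappa)=O\big(4^m\ln(2+\kappa)\big).$$
Taking logarithms shows that the second term in the bracket is $O(m)$.

**Necessity of the first term.** By Lemma 3, letting $\delta'\downarrow\delta$ at the end, we may work with a $(0,\delta)$-hiding array. Let $v_t=\Delta u_t$ with independent uniform unit vectors $u_t$.

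First take $f(x,v)=\langle x,v\rangle/\Delta^2$. Then $W=T$ and $\mathbb EZ^2\le TR^2/(d\Delta^2)$. Lemma 4 with $h=\max\{1,2R\sqrt{T/d}/\Delta\}$ gives
$$\delta\ge\tfrac18\min\{1,T/(Nh)\}.$$
The hypothesis on $\delta$ forces $h>1$ and $h\ge\sqrt T/(8\kappa)$. So $R\ge\Delta\sqrt d/(16\kappa)$, which suffices for $\kappa\le1$.

For $\kappa>1$, take $f(x,v)=\operatorname{sign}(y)\mathbf 1\{|y|\ge\frac12\}$, where $y=\langle x,v\rangle/\Delta^2$. Given $X$, the summands of $Z$ are independent and centred. By (3), each is nonzero with probability at most
$$\beta=2e^{-d\Delta^2/(8R^2)}.$$
Every zero summand is counted by $W$. Suppose $\beta\le1/8$, and put $h=\max\{1,2\sqrt{T\beta}\}$. The events $W<T/2$ and $|Z|>h$ each have probability at most $1/4$. Lemma 4 gives $\delta\ge\frac1{12}\min\{1,T/(2Nh)\}$. As before, this forces $h>1$ and $\beta\ge(48\kappa)^{-2}$. The last inequality also holds if $\beta>1/8$. In both cases,
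$$R^2\ge\frac{d\Delta^2}{8\ln(4608\kappa^2)}. \qquad∎$$

#### 2) Impact of a positive $\epsilon$

The exponents remain a step function of $R/\Delta$ when $\epsilon$ is constant and $\delta$ is polynomially small.

**Theorem 3.** *Fix $d,\Delta,R$, $\epsilon>0$ and $0<a<m$, and let $\delta=N^{-a}$. Define*
$$\gamma_0=-a,\qquad\gamma_i=1+\min\{\gamma_{i-1},\gamma_{i-1}/2\}.$$
*For large $N$, the largest number of steps $T^*$ admitting an $(\epsilon,\delta)$-private rule of radius $R$ satisfies*
$$\big\lfloor N^{\gamma_m}/(\ln N)^{2m}\big\rfloor\le T^*=O(N^{\gamma_m}).$$

For example, when $\delta=N^{-2}$, the exponents for $m=3,4,5$ are $1,\frac32,\frac74$.

*Proof.* Implied constants may depend on the fixed parameters. The $\gamma_i$ increase strictly and stay below $2$.

**Construction.** Put $\Lambda=(\ln N)^2$ and $T=\lfloor N^{\gamma_m}\Lambda^{-m}\rfloor$. Use the shells of Theorem 1. Let $p$ be constant on shell $j$, proportional to
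$$\omega_j=N^{\gamma_{m-j}-\gamma_m}\Lambda^j,\qquad 0\le j<m.$$
Then $\omega_0=1$, and the $\omega_j$ decrease when $N$ is large. The recursion for $\gamma_i$ gives
$$\frac{\omega_{j-1}}{\omega_j}\le\frac N\Lambda,\qquad T\le\frac{N^2}\Lambda,\qquad \frac{T\omega_{j-1}^2}{\omega_j}\le\frac{N^2}\Lambda,\qquad T\omega_{m-1}\le\frac{N\delta}\Lambda .$$
The core occupies a fixed fraction of the volume of the ball. Arguing as in Lemma 2, we get
$$L_v\le\frac N\Lambda,\qquad \mathbb E_pL_v^2=O\Big(\frac{N^2}{\Lambda T}\Big),\qquad s_v=O\Big(\frac{N\delta}{\Lambda T}\Big).$$
So in (5) we have $\mathrm{TV}(P,\widetilde P)=o(\delta)$ and $|U_t|\le1/\Lambda$, and $U_t$ has conditional variance $O(1/(\Lambda T))$.

Let $\lambda=(\ln N)^{3/2}$ and $\mu\in\{1+\lambda,-\lambda\}$. Since $|\mu U_t|=o(1)$, Taylor expansion gives
$$\mathbb E_Q[(1+U_t)^\mu\mid\text{past}]\le1+O\big(\lambda^2/(\Lambda T)\big).$$
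Thus $\mathcal L=d\widetilde P/dQ$ satisfies $\mathbb E_Q\mathcal L^\mu\le e^{O(\ln N)}$. By Markov's inequality,
$$\widetilde P(\mathcal L>e^{\epsilon/2})+Q(\mathcal L<e^{-\epsilon/2})\le e^{O(\ln N)-\lambda\epsilon/2}=o(\delta).$$
For either database and every event $E$, it follows that $P(E)\le e^{\epsilon/2}Q(E)+o(\delta)$ and $Q(E)\le e^{\epsilon/2}P(E)+o(\delta)$. Chaining the two inequalities through $Q$ proves privacy.

**Converse.** By Lemma 3, take an $(\epsilon,2\delta)$-hiding array. Apply (6) with $v_t=\Delta e_1$ to the event that some first coordinate exceeds $R-(i-1)\Delta$. With (2), this gives
$$\tfrac12\,\mathbb E\min\{1,K_i/N\}\le e^\epsilon\Pr(K_{i-1}\ge1)+2\delta .$$
We have $K_0=0$ and $\Pr(K_i\ge1)\le N\,\mathbb E\min\{1,K_i/N\}$. By induction,
$$\mathbb E\min\{1,K_i/N\}=O(N^{i-1-a}).$$
Take $b=\lceil a\rceil\le m$, so that $\gamma_b=b-a\in[0,1)$. Markov's inequality gives $K_b=O(N^{\gamma_b})$ with probability at least $0.9$.

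Next, apply Lemma 5 with a large constant $\lambda$. With probability at least $0.9$,
$$K_i\le K_{i-1}+O\big(N\sqrt{1+K_{i-1}}\big)\quad\text{for all }i\le m.$$
So $K_m=O(N^{\gamma_m})$ with probability at least $0.8$, and the same holds for $K_m^-$. By (9), $K^\circ\le40N\delta=40N^{\gamma_1}$ with probability at least $0.9$. All three bounds hold together with positive probability, and (8) gives $T=O(N^{\gamma_m})$. ∎

### B. Convergence guarantees

Every noise density constructed above is invariant under permutations and sign changes of the coordinates. The noise therefore has mean zero and covariance $\sigma^2I$ for some $\sigma>0$. In Theorem 1, at least half of its mass lies in the core, where its conditional law does not depend on $T$. So $\sigma$ stays bounded away from zero as $T$ grows. For $R=1$, the shell noise thus keeps the properties of the perturbation that [1] uses when appealing to the convergence theorem of [3]. We claim no new convergence result.

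### C. Discussion

The exponents have a simple explanation. A shifted vector in the outermost layer leaves the support, so that layer can hold only about $\delta N$ of the noise vectors. A layer holding $c$ vectors can conceal about $\delta\sqrt c$ arrivals, so the next layer inwards can hold about $\delta N\sqrt c$. After $m$ layers this gives $T\approx(\delta N)^{2-2^{1-m}}$.

The constant in Theorem 1 is exponential in $d$, and Theorem 2 is the appropriate statement in high dimension. If the constraint is instead $\|n_t\|_\infty\le R$, the constant is only polynomial in $d$. Lemma 2 holds with $\ell_\infty$ shells, and a Gaussian base of variance $r^2/(2\ln 4d)$ allows $\zeta=1/2$. The upper bound of Theorem 1 becomes $6(4d)^{\Delta^2/r^2}T^{\alpha_m}/N$. The lower bound is unchanged: replace $R$ by $R\sqrt d$ in the definition of $\rho$, and note that Steps 4 and 5 use only one coordinate.

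Our lower bounds concern the release of all iterates, which is the setting of the composition argument in [1]. The hard losses have bounds and smoothness constants that depend on the instance. We do not claim the lower bounds for rules that also see the sampled indices or the unsampled records.

## V. Conclusion

For noise confined to a ball of radius $R$ in fixed dimension, the optimal privacy loss of PrGD grows as $T^{\alpha_m}/N$ with $m=\lceil R/\Delta\rceil$. The linear rate of [1] is optimal when $R\le\Delta$, and it can be improved polynomially as soon as $R>\Delta$. Correlating the noise or adapting it to the gradients does not improve the exponent. The Gaussian rate is reached at a radius of order $\Delta(\sqrt d+\log\log T)$, and at no smaller order.
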